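# Input forgetting and the limits of the convolution theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolution theorem of Ortega and Rossmannek characterizes convolution filters through the minimal fading memory property. It is determined how far input forgetting can replace this hypothesis for causal linear time-invariant filters that are continuous in the supremum norm on bounded input sequences. For inputs in a finite-dimensional space or a Hilbert space and $1\le r<2$, it is shown that $r$-summability of all free responses forces fading memory and a formal convolution representation. The decay rates and weighting sequences that it guarantees are found exactly. The implication fails at $r=2$: a scalar filter is constructed whose impulse and frequency responses vanish and whose free responses are precisely the square-summable sequences. For inputs in any non-zero Banach space, the critical exponent is proved to be the Hölder conjugate of the cotype index of the dual space. Finally, for $1\le r<2$, the scalar filters with $r$-summable free responses are described by their transfer functions, which extends a theorem of Peller for $r=1$.

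**Key words:** convolution theorem, cotype, curse of memory, fading memory property, Hankel operator, input forgetting property, linear I/O system.

## I. Introduction

A stable linear time-invariant system need not be the convolution with its impulse response. Boyd and Chua [1] showed this with a Banach limit and identified fading memory as the missing hypothesis; see also Sandberg [15]. Ortega and Rossmannek [7] reduced that hypothesis considerably. For linear functionals with a finite-dimensional codomain, they showed that minimal continuity and the *minimal fading memory property* suffice. The latter asks only that the outputs for longer and longer truncations of an input converge to the output for the input itself.

Another natural test of memory is to switch the input off and watch whether the output dies out. For linear systems this is the *input forgetting*, or unique steady-state, property, and it follows from fading memory [1, 4]. It is remarked in [7] that input forgetting and minimal fading memory are incomparable for general functionals. This leaves open whether input forgetting can serve in the convolution theorem, where functionals are linear. The Banach limit does not decide the matter, since it never forgets a constant input.

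The known converse results point towards a positive answer. On compact state spaces, forgetting implies fading memory when it is suitably uniform, and the example in [8] showing the need for uniformity is nonlinear. Under a finite Hankel rank assumption, uniform forgetting is exponential [11]. For linear state equations, theorems of Datko type remove the need for uniformity: if all orbits of an operator are $r$-summable for one finite $r$, then its powers decay in norm [2, 16].

We show that the input/output problem has a threshold instead. Consider linear functionals on bounded sequences that are continuous in the supremum norm, with Euclidean inputs for now. *The convolution theorem holds under the hypothesis that all free responses are $r$-summable if $1\le r<2$, and it fails if $r\ge2$.* Below the threshold we find the exact decay of memory. At the threshold we construct a functional that forgets every input with finite energy and that no impulse, step, or sinusoid can detect. Since [7] allows infinite-dimensional inputs, we also locate the threshold for every non-zero Banach space of inputs. It can be any number in $[1,2]$.

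The closest earlier results come from functional analysis. Peller [9, Thm. 5.2] described the scalar Hankel matrices that are bounded from $c_0$ to $\ell^1$. In [10] he derived optimal estimates for their entries, in connection with Mazur's Problem 88 in the Scottish Book. For scalar functionals already known to be convolutions, the case $r=1$ of Theorem 7 and the resulting square-root weight are thus due to him. It is also classical that operators $\ell^\infty\to\ell^r$ are compact for $r<2$ and that $\ell^2$ is a quotient of $\ell^\infty$ [12]. The first fact is the mechanism behind the scalar case of Theorem 5(i). Our counterexample realizes the second by a time-invariant system. To our knowledge, this example and its extremality, the threshold for general input spaces, and the exact results beyond Peller's case are new.

Section II introduces the notions of forgetting. Section III states the results and discusses examples, and Section IV concludes. The longer proofs are collected in the appendices.

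## II. Notions of forgetting

Throughout, $\mathcal Z\ne\{0\}$ is a real Banach space and $\mathcal Y$ is a real normed space. Inputs are elements $z=(\dots,z_{-1},z_0)$ of $\ell^\infty(\mathcal Z)$, whose closed unit ball is denoted $\mathbb B$. The subspace $c_0(\mathcal Z)$ consists of the inputs that tend to zero in the past. Causal time-invariant filters are identified with functionals $H\colon\ell^\infty(\mathcal Z)\to\mathcal Y$ as in [7]. We call $H$ **bounded** if it is linear and continuous for $\|\cdot\|_\infty$, and we write $\|H\|$ for its operator norm.

Spaces $\ell^r$ without an argument consist of real sequences indexed by $\mathbb N_0$, and $r'$ is the Hölder conjugate of $r$. The symbols $\epsilon_n$ denote independent uniform random signs.

**Definition 1** ([7]). Consider a functional $H\colon\ell^\infty(\mathcal Z)\to\mathcal Y$.

1. It is **minimally continuous** if, for each $t$, it is continuous on the inputs in $\mathbb B$ supported at time $t$.
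2. It has the **minimal fading memory property (minimal FMP)** if $H(\dots,0,z_{-n},\dots,z_0)\to H(z)$ for every $z$.
3. It has the **$\infty$-weighted FMP** if it is continuous for $\|z\|_{w,\infty}=\sup_t w_t\|z_t\|$ for some weighting sequence $w$, that is, a monotone sequence in $(0,1]$ with $w_t\to0$ as $t\to-\infty$.
4. It has a **formal convolution representation** if $H(z)=\sum_{t\le0}\kappa_t(z_t)$ for all $z$, with continuous linear maps $\kappa_t$. The word "formal" is dropped if the series always converges absolutely.

For linear $H$ and finite-dimensional $\mathcal Y$, the convolution theorem of [7] states that the $\infty$-weighted FMP, the existence of a (formal) convolution representation, and the minimal FMP together with minimal continuity are all equivalent. In that case $\sum_t\|\kappa_t\|<\infty$.

Let $Sz=(\dots,z_{-1},z_0,0)$. Then $H(S^nz)$ is the output $n$ steps after the input $z$ has been switched off, and we call
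$$R_Hz=(H(S^nz))_{n\ge0}$$
the **free response** to $z$. A Banach space $E\subseteq\mathbb R^{\mathbb N_0}$ is **solid** if $|a|\le|b|$ and $b\in E$ imply $a\in E$ and $\|a\|_E\le\|b\|_E$.

**Definition 2.** A linear functional $H$ is **input forgetting** if every free response tends to zero. It is **$E$-forgetting** if $(\|H(S^nz)\|)_{n\ge0}\in E$ for every $z$. For $r\in[1,\infty)$, we shorten $\ell^r$-forgetting to **$r$-forgetting**.

These conditions concern one input at a time. Their uniform counterpart is the **memory profile** of a bounded functional,
$$\tau_n(H)=\|HS^n\|,\qquad \tau_\infty(H)=\lim_{n\to\infty}\tau_n(H).$$
The profile is non-increasing. For a scalar convolution it equals $\sum_{t\le-n}|\kappa_t|$.

**Lemma 3.** *A bounded functional $H$ has the $\infty$-weighted FMP if and only if $\tau_\infty(H)=0$. In this case it has the minimal FMP and a formal convolution representation.*

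Recall that the dual space $\mathcal Z^*$ has **cotype** $q\in[2,\infty)$ if there is a constant $C$ such that all finite families $(\phi_n)$ in $\mathcal Z^*$ satisfy
$$\Big(\sum_n\|\phi_n\|^q\Big)^{1/q}\le C\,\mathbb E\Big\|\sum_n\epsilon_n\phi_n\Big\|.\tag{1}$$

**Definition 4.** Let $q_{\mathcal Z}\in[2,\infty]$ be the infimum of the cotypes of $\mathcal Z^*$, with $\inf\emptyset=\infty$. The **critical exponent** of $\mathcal Z$ is its Hölder conjugate $r_{\mathcal Z}\in[1,2]$.

Finite-dimensional spaces and Hilbert spaces have $r_{\mathcal Z}=2$, and $\mathcal Z=\ell^p$ has $r_{\mathcal Z}=\min\{p,2\}$. In all these examples except $\ell^1$, the infimum is finite and attained [3].

## III. Linear forgetting functionals

### III-A. Main result

The main result says for which exponents forgetting can take the place of the minimal FMP. It does not restrict the dimension of the codomain.

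**Theorem 5 (Forgetting threshold).** *Let $r\in[1,\infty)$.*

*(i) Suppose $r<r_{\mathcal Z}$. A bounded functional $H\colon\ell^\infty(\mathcal Z)\to\mathcal Y$ has the $\infty$-weighted FMP if and only if there is an infinite set $J\subseteq\mathbb N_0$ such that*
$$\sum_{n\in J}\|H(S^nz)\|^r<\infty\quad\text{for every }z\in\ell^\infty(\mathcal Z).$$
*In particular, every bounded $r$-forgetting functional has the $\infty$-weighted FMP and a formal convolution representation.*

*(ii) Suppose $r\ge r_{\mathcal Z}$. There is a bounded $r$-forgetting functional $H\colon\ell^\infty(\mathcal Z)\to\mathbb R$ of norm one that vanishes on $c_0(\mathcal Z)$. It has neither the minimal FMP nor a formal convolution representation.*

Thus input forgetting alone is insufficient for every input space. For $\mathcal Z=\ell^1$, even absolutely summable free responses are insufficient. When the infimum in Definition 4 is attained, both sides of the threshold can be described exactly.

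**Theorem 6.** *Suppose $q_{\mathcal Z}<\infty$ and $\mathcal Z^*$ has cotype $q_{\mathcal Z}$, and write $s=r_{\mathcal Z}$. Below, functionals may have any normed codomain, and all examples and counterexamples can be taken real-valued.*

*(i) Let $E$ be a solid Banach sequence space. Every bounded $E$-forgetting functional has the $\infty$-weighted FMP if and only if $\ell^s\not\subseteq E$.*

*(ii) Let $r\in[1,\infty)$, and let $(\gamma_n)_{n\ge0}$ be non-negative and non-increasing. There is a bounded $r$-forgetting functional with $\tau_n(H)\ge\gamma_n$ for all $n$ if and only if*
$$r\ge s\qquad\text{or}\qquad\sum_{n\ge1}n^{-r/s}\gamma_n^r<\infty.$$
*If in addition $\gamma_n\to0$, this functional can be chosen to have a convolution representation.*

*(iii) Let $1\le r<s$, put $\alpha=1/r-1/s$, and let $w$ be a weighting sequence. Every bounded $r$-forgetting functional is continuous for $\|\cdot\|_{w,\infty}$ if and only if*
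$$\big(2^{-j\alpha}/w_{-2^j}\big)_{j\ge0}\in\ell^{r'}.$$

In the scalar case, we can list all $r$-forgetting functionals below the threshold. Let $W_0$ be the indicator function of $\{0,1\}$. For $j\ge1$, let $W_j$ equal one at $2^j$, vanish outside $(2^{j-1},2^{j+1})$, and be affine on $[2^{j-1},2^j]$ and $[2^j,2^{j+1}]$. These functions sum to one on $\mathbb N_0$. Given $f(\zeta)=\sum_{k\ge0}c_k\zeta^k$, put $f_j(\zeta)=\sum_kW_j(k)c_k\zeta^k$. The Besov class $B^{1/r}_{\infty,r}$ is defined by $\sum_j2^j\|f_j\|_\infty^r<\infty$, with the supremum norm taken over the unit circle.

**Theorem 7.** *Let $1\le r<2$. A bounded functional $H\colon\ell^\infty(\mathbb R)\to\mathbb R$ is $r$-forgetting if and only if it has a convolution representation whose transfer function $f(\zeta)=\sum_{k\ge0}\kappa_{-k}\zeta^k$ belongs to $B^{1/r}_{\infty,r}$.*

The transfer function therefore has smoothness $1/r$. The threshold $r=2$ matches the exponent $1/2$ in Bernstein's theorem on absolutely convergent Fourier series.

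### III-B. Discussion and examples

#### 1) An extremal counterexample

Fix a normal sequence $\sigma\in\{-1,1\}^{\mathbb N_0}$, meaning that each word of length $N$ occurs in it with asymptotic frequency $2^{-N}$. Almost every sign sequence is normal. Fix also a free ultrafilter $\mathcal U$ on $\mathbb N$, and define $H_\star\colon\ell^\infty(\mathbb R)\to\mathbb R$ by
$$H_\star(z)=\lim_{M\to\mathcal U}\frac1M\sum_{k=0}^{M-1}\sigma_kz_{-k}.$$

**Proposition 8.** *(i) The functional $H_\star$ is bounded, vanishes on $c_0(\mathbb R)$, and has $\tau_n(H_\star)=1$ for all $n$. The set of its free responses is exactly $\ell^2$.*

*(ii) Suppose $\mathcal Z$ is a Hilbert space. Every bounded functional $H$ and every finitely supported sequence $a\ge0$ satisfy*
$$\sup_{z\in\mathbb B}\sum_na_n\|H(S^nz)\|\ \ge\ \tau_\infty(H)\;\mathbb E\Big|\sum_na_n\epsilon_n\Big|.$$
*For $H_\star$, equality holds for every such $a$.*

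So $H_\star$ minimizes all these weighted sums simultaneously among the functionals with $\tau_\infty=1$. For $N$ equally weighted observation times, the optimal constant is $\mathbb E|\epsilon_1+\dots+\epsilon_N|\sim\sqrt{2N/\pi}$.

The impulse and step responses of $H_\star$ vanish because $H_\star$ vanishes on finitely supported inputs. Its frequency response vanishes as well. To see this, extend $H_\star$ to complex inputs, and let $u_t=\zeta^t$ with $|\zeta|=1$. Since $S^nu-\zeta^nu$ is finitely supported, $H_\star(S^nu)=\zeta^nH_\star(u)$. The left-hand side tends to zero, so $H_\star(u)=0$.

#### 2) Curse of memory

Let the inputs be Euclidean and $1\le r<2$. By Theorem 6(ii), the profile of a bounded $r$-forgetting functional can dominate $(1+n)^{-\omega}$ precisely when $\omega>1/r-1/2$. By Theorem 6(iii), the weight $w_t=(1-t)^{-\beta}$ with $\beta>0$ serves all such functionals precisely when $\beta<1/r-1/2$, or when $r=1$ and $\beta=1/2$. At $r=2$ no rate survives, even among convolutions.

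The loss of $1/2$ is caused by cancellation. If a functional on $\ell^\infty(\mathbb R)$ is positive, its profile is the free response to the constant input one. In that case $r$-forgetting gives $\sum_n\tau_n(H)^r<\infty$, and input forgetting alone gives fading memory.

#### 3) Boundedness is needed

The theorem in [7] assumes only minimal continuity. Under that assumption, no speed of forgetting can replace the minimal FMP. The next proof uses divisible modules, a standard device in automatic continuity theory [5].

**Proposition 9.** *There is a non-zero linear functional $H\colon\ell^\infty(\mathbb R)\to\mathbb R$ that vanishes on finitely supported inputs and all of whose free responses are eventually zero. It is minimally continuous and lacks the minimal FMP.*

*Proof.* Let $V$ be the quotient of $\ell^\infty(\mathbb R)$ by the finitely supported inputs. The shift $S$ is invertible on $V$, so $V$ is a module over the principal ideal domain $\mathbb R[x,x^{-1}]$, with $x$ acting as $S$. Let $u$ be the indicator of $\{-2^k:k\ge0\}$. Its gaps tend to infinity, so $p\cdot[u]\ne0$ for every non-zero Laurent polynomial $p$.

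The field $\mathbb R((x))$ of formal Laurent series is a divisible, hence injective, module. Thus $p\cdot[u]\mapsto p$ extends to a module homomorphism $\Theta\colon V\to\mathbb R((x))$. Let $H(z)$ be the constant coefficient of $\Theta[z]$. Then $H(u)=1$, and $H(S^nz)$ is the coefficient of $x^{-n}$ in $\Theta[z]$, which is zero for large $n$. ∎

#### 4) Linear state equations

Suppose the equation $x_t=Ax_{t-1}+Bz_t$, with bounded $A$ and $B$ on a Banach state space $\mathcal X$, has exactly one bounded solution for each $z\in\ell^\infty(\mathbb R)$. The functional $H_{A,B}(z)=x_0$ is bounded by the closed graph theorem.

If $\mathcal X$ contains no copy of $\ell^\infty$, then every bounded operator $\ell^\infty\to\mathcal X$ is weakly compact [13]. Such an operator maps weakly unconditionally Cauchy series to convergent series. Hence $x_t=\sum_{k\ge0}A^kBz_{t-k}$ converges, has norm at most $\|H_{A,B}\|\|z\|_\infty$, and solves the equation. By uniqueness, $H_{A,B}$ and all its continuous readouts have the minimal FMP.

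In particular, $H_\star$ has no such realization on a separable or reflexive space. It has one on $\mathcal X=\ell^\infty(\mathbb R)$, with $A=S$, $Bv=(\dots,0,v)$, and readout $H_\star$.

## IV. Conclusion

For bounded linear functionals on $\ell^\infty(\mathcal Z)$ and $r\ge1$, the hypothesis of $r$-forgetting forces a formal convolution representation exactly when $r<r_{\mathcal Z}$. For Euclidean inputs, finite energy of the transients is the precise obstruction: a solid Banach class of free responses forces fading memory if and only if it omits some square-summable sequence.

We have not obtained an analog of Theorem 6 when the infimum $q_{\mathcal Z}$ is finite but not attained, nor an analog of Theorem 7 for $r\ge2$. The continuous-time problem is also left open.

## Appendix A. Technical details for Section II

From now on, intervals consist of integers, and $D_j=[2^j,2^{j+1})$ for $j\ge0$. For $K\subseteq\mathbb N_0$, let $P_K$ keep the entries $z_{-k}$ with $k\in K$ and replace the others by zero. The norm $\|HP_K\|$ increases with $K$. Since $S^nP_K$ and $P_{K+n}$ map $\mathbb B$ onto the same set,
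$$\|HS^nP_K\|=\|HP_{K+n}\|,\qquad\tau_n(H)=\|HP_{[n,\infty)}\|.\tag{2}$$

**Proof of Lemma 3.** If $\|H(z)\|\le c\|z\|_{w,\infty}$ for all $z$, then $\tau_n(H)\le cw_{-n}\to0$.

Conversely, suppose $\tau_\infty(H)=0$. By (2), $HP_{[0,n)}\to H$ in norm, which gives the minimal FMP and a formal convolution representation. Choose $0=n_0<n_1<\cdots$ with $\tau_{n_k}(H)\le4^{-k}$ for $k\ge1$, and set $w_{-l}=2^{-k}$ for $l\in[n_k,n_{k+1})$. Then
$$\|H(z)\|\le\sum_k\|HP_{[n_k,n_{k+1})}z\|\le\Big(\sum_k2^k\tau_{n_k}(H)\Big)\|z\|_{w,\infty},$$
and the last series converges. ∎

## Appendix B. Technical details for Section III

### Lower bounds

The first lemma produces one random input that excites many functionals at once. It applies the dual form of a cotype inequality at each time separately.

**Lemma 10.** *Suppose $b_1,\dots,b_N\ge0$ satisfy*
$$\sum_nb_n\|\phi_n\|\le\mathbb E\Big\|\sum_n\epsilon_n\phi_n\Big\|\quad\text{for all }\phi_1,\dots,\phi_N\in\mathcal Z^*.\tag{3}$$
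*Let $G_1,\dots,G_N$ be bounded functionals and $\theta\in(0,1)$. Then there are inputs $z^\epsilon\in\mathbb B$, indexed by $\epsilon\in\{-1,1\}^N$, such that $\mathbb E\|G_n(z^\epsilon)\|\ge\theta b_n\|G_n\|$ for every $n$.*

*Proof.* Let $\mathcal K\subseteq\mathcal Z^N$ be the set of all vectors $(\mathbb E[\epsilon_nF(\epsilon)])_n$, where $F$ maps $\{-1,1\}^N$ into the unit ball of $\mathcal Z$. This set is convex. The choices $F=\sum_n\epsilon_ny_n$ with $\sum_n\|y_n\|\le1$ show that it is a neighborhood of zero. Hence $\sqrt\theta\,\overline{\mathcal K}\subseteq\mathcal K$. Moreover,
$$\sup_{y\in\mathcal K}\sum_n\phi_n(y_n)=\mathbb E\Big\|\sum_n\epsilon_n\phi_n\Big\|.$$
By (3) and the Hahn–Banach theorem, $(b_nx_n)_n\in\overline{\mathcal K}$ whenever all $\|x_n\|\le1$.

Choose $u^n\in\mathbb B$ with $\|G_n(u^n)\|\ge\sqrt\theta\,\|G_n\|$. For each time $t$, we have just shown that there is a map $F_t$ into the unit ball with $\mathbb E[\epsilon_nF_t(\epsilon)]=\sqrt\theta\,b_nu^n_t$ for all $n$. Set $z^\epsilon_t=F_t(\epsilon)$. Then $\mathbb E[\epsilon_nz^\epsilon]=\sqrt\theta\,b_nu^n$. The expectation is a finite sum, so it commutes with $G_n$, and
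$$\mathbb E\|G_n(z^\epsilon)\|\ge\|G_n(\mathbb E[\epsilon_nz^\epsilon])\|\ge\theta b_n\|G_n\|.\qquad∎$$

If (1) holds, then Hölder's inequality gives (3) whenever $\|b\|_{q'}\le1/C$. Take $b_n=C^{-1}N^{-1/q'}$ and $\theta=1/2$, and apply Jensen's inequality. For each $r\ge1$ we obtain some $z\in\mathbb B$ with
$$\Big(\sum_{n=1}^N\|G_n(z)\|^r\Big)^{1/r}\ge\frac{N^{1/r-1/q'}}{2C}\min_n\|G_n\|.\tag{4}$$

The second lemma combines inputs that act on different time scales.

**Lemma 11.** *Let $H$ be bounded and $r$-forgetting. Consider inputs $z^j\in\mathbb B$ and finite sets $I_j\subseteq\mathbb N_0$. Suppose each time lies in the support of at most three $z^j$, and each $n$ lies in at most three $I_j$. Then*
$$\sum_j\sum_{n\in I_j}\|H(S^nz^j)\|^r<\infty.$$

*Proof.* The uniform boundedness principle, applied to the truncations of $R_H$, shows that $\Gamma=\sup_{z\in\mathbb B}\sum_n\|H(S^nz)\|^r$ is finite. Fix $M$, and put $v^\epsilon=\frac13\sum_{j\le M}\epsilon_jz^j\in\mathbb B$. For $j\le M$ we have $z^j=3\,\mathbb E[\epsilon_jv^\epsilon]$, so
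$$\|H(S^nz^j)\|^r\le3^r\,\mathbb E\|H(S^nv^\epsilon)\|^r.$$
The sum over $j\le M$ and $n\in I_j$ is therefore at most $3^{r+1}\Gamma$. ∎

### Constructions

Consider a scalar functional $G(z)=\sum_{0\le k<M}c_kz_{-k}$ with transfer function $g$. Then $G(S^nz)$ is the $n$-th Fourier coefficient of $g(\zeta)\sum_{0\le l<M}z_{-l}\zeta^{-l}$. Parseval's identity gives
$$\|R_Gz\|_2\le\sqrt M\,\|g\|_\infty\|z\|_\infty.\tag{5}$$

We also use two classical results.

- **Rudin–Shapiro** [14]. For each $j\ge0$ there are signs $\eta_k$, $k\in D_j$, such that $|\sum_{k\in D_j}\eta_k\zeta^k|\le2^{(j+1)/2}$ on the unit circle.
- **Maurey–Pisier** [6]. Let $q\in[2,\infty]$ be the infimum of the cotypes of an infinite-dimensional Banach space. For each $L$, the space contains vectors $y_1,\dots,y_L$ with $\|c\|_q\le\|\sum_kc_ky_k\|\le2\|c\|_q$ for all $c\in\mathbb R^L$.

**Lemma 12.** *Let $s=r_{\mathcal Z}$. There are unit vectors $\phi_k\in\mathcal Z^*$, $k\ge1$, such that the functionals*
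$$H_j(z)=2^{-j}\sum_{k\in D_j}\phi_k(z_{-k}),\qquad H_\infty(z)=\lim_{j\to\mathcal U}H_j(z)$$
*satisfy $\|R_{H_j}z\|_s\le4\|z\|_\infty$ for all $j\in\mathbb N_0\cup\{\infty\}$. The functional $H_\infty$ has norm one and vanishes on $c_0(\mathcal Z)$.*

*Proof.* Write $q=q_{\mathcal Z}$, and first let $j$ be finite.

If $q=2$, fix a unit vector $\phi\in\mathcal Z^*$ and set $\phi_k=\eta_k\phi$. Applying (5) to the scalar input $(\phi(z_t))_t$ with $M=2^{j+1}$ gives $\|R_{H_j}z\|_2\le2\|z\|_\infty$.

If $q>2$, then $\mathcal Z^*$ is infinite-dimensional. Let $(\phi_k)_{k\in D_j}$ be the normalized Maurey–Pisier vectors. Since $\|y_k\|\ge1$, they still satisfy $\|\sum_kc_k\phi_k\|\le2\|c\|_q$. For finitely supported $a$,
$$\sum_na_nH_j(S^nz)=2^{-j}\sum_{0\le l<2^{j+1}}\Big(\sum_{n\ge0,\ n+l\in D_j}a_n\phi_{n+l}\Big)(z_{-l}).$$
The right-hand side has modulus at most $4\|a\|_q\|z\|_\infty$, and duality gives the claimed bound.

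In both cases the bound passes to $H_\infty$, because it does so for every finite partial sum. Clearly $\|H_\infty\|\le1$, and $H_\infty$ vanishes on $c_0(\mathcal Z)$. Finally, for $\theta\in(0,1)$ choose $u^\theta\in\mathbb B$ with
$$\phi_k(u^\theta_{-k})\ge\theta\quad\text{for all }k\ge1.\tag{6}$$
Then $H_\infty(u^\theta)\ge\theta$, so $\|H_\infty\|=1$. ∎

For $\alpha>0$, $r\ge1$, and $m_j\ge0$, we have Hardy's implication
$$(2^{j\alpha}m_j)_j\in\ell^r\quad\Longrightarrow\quad\Big(2^{i\alpha}\sum_{j\ge i}m_j\Big)_i\in\ell^r.\tag{7}$$
It follows by writing the $i$-th term as $\sum_{l\ge0}2^{-l\alpha}\,2^{(i+l)\alpha}m_{i+l}$ and using the triangle inequality in $\ell^r$.

**Lemma 13.** *Let $1\le r<s<\infty$ and $\alpha=1/r-1/s$. Suppose the bounded real-valued functionals $G_j$, $j\ge0$, satisfy $G_jS^n=0$ for $n\ge2^{j+1}$ and $\|R_{G_j}z\|_s\le m_j\|z\|_\infty$. If $(2^{j\alpha}m_j)_j\in\ell^r$, then $G=\sum_jG_j$ is bounded and $r$-forgetting.*

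*Proof.* The series converges in norm since $\|G_j\|\le m_j$ and $\sum_jm_j<\infty$. Only the terms with $j\ge i$ contribute to $G(S^nz)$ for $n\in D_i$. By Hölder's inequality,
$$\Big(\sum_{n\in D_i}|G(S^nz)|^r\Big)^{1/r}\le2^{i\alpha}\sum_{j\ge i}m_j\|z\|_\infty.$$
Now apply (7). ∎

### General input spaces

**Proof of Theorem 5.** (i) If $H$ has the $\infty$-weighted FMP, then $\tau_n(H)\to0$, and we may take any infinite $J$ with $\sum_{n\in J}\tau_n(H)^r<\infty$.

Conversely, let $J$ be as in the statement. By uniform boundedness,
$$\Gamma=\sup_{z\in\mathbb B}\Big(\sum_{n\in J}\|H(S^nz)\|^r\Big)^{1/r}<\infty.$$
Since $r<r_{\mathcal Z}$, the space $\mathcal Z^*$ has some cotype $q$ with $r<q'$. Apply (4) to $HS^n$ for $N$ distinct elements $n\in J$. This gives $N^{1/r-1/q'}\tau_\infty(H)\le2C\Gamma$ for every $N$. Hence $\tau_\infty(H)=0$, and Lemma 3 applies.

(ii) Take $H_\infty$ from Lemma 12, and note that $\ell^{r_{\mathcal Z}}\subseteq\ell^r$. A non-zero functional that vanishes on finitely supported inputs has neither the minimal FMP nor a formal convolution representation. ∎

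The exact rates require an estimate for each time scale.

**Lemma 14.** *Under the hypotheses of Theorem 6, let $1\le r<s$ and $\alpha=1/r-1/s$. If $H$ is bounded and $r$-forgetting, then $(2^{j\alpha}\|HP_{D_j}\|)_j\in\ell^r$.*

*Proof.* For $j\ge2$, put $I_j=D_{j-2}$ and $K_j=D_{j-1}\cup D_j$. If $n\in I_j$, then $K_j+n\supseteq D_j$, and (2) gives $\|HS^nP_{K_j}\|\ge\|HP_{D_j}\|$. Apply (4) with $q=q_{\mathcal Z}$ to these $2^{j-2}$ functionals. We obtain $z^j\in P_{K_j}\mathbb B$ with
$$\Big(\sum_{n\in I_j}\|H(S^nz^j)\|^r\Big)^{1/r}\ge\frac{2^{(j-2)\alpha}}{2C}\|HP_{D_j}\|.$$
The sets $I_j$ are disjoint, and each integer lies in at most two sets $K_j$. Lemma 11 completes the proof. ∎

**Proof of Theorem 6.** (i) If $\ell^s\subseteq E$, then $H_\infty$ is $E$-forgetting and lacks the $\infty$-weighted FMP.

Conversely, suppose $H$ is bounded and $E$-forgetting with $d=\tau_\infty(H)>0$. Choose $L_n$ in the unit ball of $\mathcal Y^*$ with $\|L_nHS^n\|\ge d/2$. By solidity, the linear map $Qz=(L_nH(S^nz))_n$ takes values in $E$. Solidity also makes the coordinates continuous on $E$, so $Q$ is bounded by the closed graph theorem.

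Let $b\ge0$ be finitely supported with $\|b\|_s\le1/C$. Lemma 10 with $\theta=1/2$ gives inputs $z^\epsilon\in\mathbb B$ such that $\frac d4b\le\mathbb E|Qz^\epsilon|$ entrywise. Hence $b\in E$ and $\|b\|_E\le4\|Q\|/d$. By scaling and solidity,
$$\|b\|_E\le\frac{4C\|Q\|}{d}\|b\|_s$$
for all finitely supported $b$. The truncations of any $b\in\ell^s$ are therefore Cauchy in $E$, and their limit is $b$. Thus $\ell^s\subseteq E$.

(ii) For $r<s$, let $\alpha=1/r-1/s$. Cauchy's condensation test gives
$$\sum_{n\ge1}n^{-r/s}\gamma_n^r<\infty\quad\Longleftrightarrow\quad(2^{i\alpha}\gamma_{2^i})_i\in\ell^r.\tag{8}$$
Suppose $r<s$ and $H$ is as in the statement. Theorem 5 and Lemma 3 give $\tau_\infty(H)=0$. By (2),
$$\gamma_{2^i}\le\tau_{2^i}(H)\le\sum_{j\ge i}\|HP_{D_j}\|.$$
Lemma 14, (7), and (8) prove necessity.

For sufficiency, put $\gamma_\infty=\lim_n\gamma_n$ and $m_j=\gamma_{\lfloor2^{j-1}\rfloor}-\gamma_{2^j}\ge0$, and define
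$$H=\gamma_\infty H_\infty+\sum_{j\ge0}m_jH_j.$$
The coefficients sum to $\gamma_0$. Thus $H$ is bounded, and it has a convolution representation if $\gamma_\infty=0$. Given $n$, let $i\ge0$ be minimal with $2^i\ge n$, so that $\lfloor2^{i-1}\rfloor\le n$. With $u^\theta$ as in (6),
$$\tau_n(H)\ge H(P_{[n,\infty)}u^\theta)\ge\theta\Big(\gamma_\infty+\sum_{j\ge i}m_j\Big)=\theta\gamma_{\lfloor2^{i-1}\rfloor}\ge\theta\gamma_n.$$
Letting $\theta\to1$ gives $\tau_n(H)\ge\gamma_n$.

Lemma 12 gives $\|R_Hz\|_s\le4\gamma_0\|z\|_\infty$, which settles the case $r\ge s$. If $r<s$ and the series in (8) converges, then $\gamma_\infty=0$ and $(2^{j\alpha}m_j)_j\in\ell^r$. In that case $H$ is $r$-forgetting by Lemma 13.

(iii) Let $H$ be bounded and $r$-forgetting. Since $\tau_\infty(H)=0$,
$$\|H(z)\|\le\Big(\frac{\|H\|}{w_0}+\sum_{j\ge0}\frac{\|HP_{D_j}\|}{w_{-2^{j+1}}}\Big)\|z\|_{w,\infty}.$$
If $w$ satisfies the stated condition, the series converges by Lemma 14 and Hölder's inequality.

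If $w$ does not, the converse of Hölder's inequality provides $m_j\ge0$ with $(2^{j\alpha}m_j)_j\in\ell^r$ and $\sum_jm_j/w_{-2^j}=\infty$. By Lemma 13, $H=\sum_jm_jH_j$ is bounded and $r$-forgetting. The inputs
$$z^M=\sum_{j\le M}\frac{P_{D_j}u^{1/2}}{w_{-2^j}}$$
satisfy $\|z^M\|_{w,\infty}\le1$, while $H(z^M)\ge\frac12\sum_{j\le M}m_j/w_{-2^j}\to\infty$. ∎

### The scalar case and the extremal functional

**Proof of Theorem 7.** Suppose $H$ has a convolution representation with $f\in B^{1/r}_{\infty,r}$. Then $H=\sum_jG_j$, where $G_j$ has transfer function $f_j$. By (5), Lemma 13 applies with $s=2$ and $m_j=2^{(j+1)/2}\|f_j\|_\infty$, because $2^{j\alpha}m_j=\sqrt2\,2^{j/r}\|f_j\|_\infty$. Thus $H$ is $r$-forgetting.

Conversely, suppose $H$ is $r$-forgetting. By Theorem 5 and [7], it has a convolution representation. Write $c_k=\kappa_{-k}$. Fix $j\ge2$, put $L=2^{j-1}$, and let
$$I_j=[L/2,3L/2),\qquad g_j=\mathbf 1_{(L/2,\,3L/2]}+\tfrac12\mathbf 1_{(3L/2,\,5L/2]}.$$
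Counting pairs of integers with a given sum shows that
$$\sum_{n\in I_j}g_j(k-n)=(L-|k-2L|)_++\tfrac12(L-|k-3L|)_+=L\,W_j(k).$$
Choose $\zeta$ on the unit circle with $|f_j(\zeta)|=\|f_j\|_\infty$. The complex input $u_{-l}=g_j(l)\zeta^l$ satisfies
$$\sum_{n\in I_j}\zeta^nH(S^nu)=\sum_{n\in I_j}\sum_{l\ge0}c_{n+l}\zeta^{n+l}g_j(l)=Lf_j(\zeta).$$
Hence its real or imaginary part $z^j\in\mathbb B$ satisfies $\sum_{n\in I_j}|H(S^nz^j)|\ge L\|f_j\|_\infty/2$. Since $I_j$ has $L$ elements, Jensen's inequality gives
$$\sum_{n\in I_j}|H(S^nz^j)|^r\ge2^{j-1-r}\|f_j\|_\infty^r.$$
Each integer lies in at most two sets $I_j$ and in at most three of the supports $(2^{j-2},5\cdot2^{j-2}]$ of the $g_j$. Lemma 11 yields $\sum_j2^j\|f_j\|_\infty^r<\infty$. ∎

**Proof of Proposition 8.** (i) It is clear that $H_\star$ is bounded and vanishes on $c_0(\mathbb R)$. Let $a$ be a finitely supported real sequence. Boundary terms disappear in the limit, so
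$$\sum_na_nH_\star(S^nz)=\lim_{M\to\mathcal U}\frac1M\sum_{l=0}^{M-1}\Big(\sum_na_n\sigma_{l+n}\Big)z_{-l}.$$
The supremum over $\mathbb B$ is attained when $z_{-l}$ is the sign of the inner sum. Normality of $\sigma$ then gives
$$\Big\|\sum_na_nH_\star S^n\Big\|=\mathbb E\Big|\sum_na_n\epsilon_n\Big|.\tag{9}$$
In particular, $\tau_n(H_\star)=1$ for all $n$.

By Khintchine's inequality, the right-hand side of (9) lies between $c\|a\|_2$ and $\|a\|_2$ for an absolute constant $c>0$. The upper bound shows that $R_{H_\star}$ is a contraction into $\ell^2$. The lower bound shows that its adjoint is bounded below, so $R_{H_\star}$ is surjective.

(ii) Put $b_n=\mathbb E[\epsilon_n\operatorname{sgn}(\sum_ka_k\epsilon_k)]$. Then $b_n\ge0$ and $\sum_na_nb_n=\mathbb E|\sum_na_n\epsilon_n|$. For real numbers $x_n$,
$$\mathbb E\Big|\sum_n\epsilon_nx_n\Big|=\mathbb E\Big|\sum_n\epsilon_n|x_n|\Big|\ge\sum_nb_n|x_n|.$$
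Given vectors $\phi_n$ in the Hilbert space $\mathcal Z^*$, apply this to $x_n=\langle g,\phi_n\rangle$, where $g$ is a standard Gaussian vector in their span. The mean of $|\langle g,\phi\rangle|$ is $\sqrt{2/\pi}\,\|\phi\|$ for each $\phi$ in that span, so averaging over $g$ proves (3).

Lemma 10 with $G_n=HS^n$ now gives
$$\mathbb E\sum_na_n\|H(S^nz^\epsilon)\|\ge\theta\,\tau_\infty(H)\sum_na_nb_n$$
for every $\theta\in(0,1)$, which proves the inequality. Equality for $H_\star$ follows by maximizing (9) over the signs of the $a_n$. ∎
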